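\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[most]{tcolorbox}
\usepackage{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\ii}{\bm{i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\tcbset{colback=gray!6!white,colframe=black}

\begin{document}

\title{\bf A Short Proof of the Validity of an Omnibus Test for
Treatment Effect Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the null distribution, consistency, and
bootstrap validity of the heterogeneity test of Lapenta, Strittmatter, and
Vergara Merino (2026). Their statistic aggregates a continuum of moments, but it
is enough to study one moment at a time. The Laplace transform of the statistic
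is an average of characteristic functions of scalar moments. Bounded convergence
therefore replaces uniform remainder bounds, tightness arguments, and functional
limit theorems, both for the statistic and for its bootstrap version. The same
argument covers unconfoundedness, difference-in-differences, and instrumental
variables. The statement on asymptotic size needs a nondegeneracy condition,
which we show cannot be dropped.
\end{abstract}

\section{Introduction}

Policy evaluations often ask whether the effect of a treatment depends on a few
observed characteristics, when identifying that effect requires many controls.
\citet{LSV}, henceforth LSV, answer this question with an Integrated Conditional
Moment (ICM) test whose nuisance functions are estimated by machine learning
(ML). Their main result, Propositions 3.1 and 3.2 of their paper, gives the null
limit of the statistic, its divergence under alternatives, and the validity of a
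bootstrap that holds the ML estimates fixed.

For a single moment, conclusions of this kind follow from Chebyshev's inequality
and the ordinary central limit theorem. An ICM statistic involves infinitely
many moments, and this usually creates three further tasks. The estimation error
must be controlled over all moments together, a Gaussian approximation is needed
in a function space, and a conditional version of it is needed for the bootstrap.

This paper shows that all three tasks can be skipped. If the usual first-order
expansion holds for each fixed continuous test function, with no uniformity at
all, then the conclusions about the ICM test follow. The proof averages over a
Gaussian random test function, and the only central limit theorem it uses is the
one for iid real variables. Since this step does not depend on the design, it
also yields the six propositions of LSV on difference-in-differences (DiD) and
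local average treatment effects (LATE).

\textbf{Related Literature.} Three strands of work are relevant. The first
applies the ICM principle of \citet{B82} to doubly robust scores. It includes
LSV and \citet{LS}. LSV describe their theory as resting on an expansion that is
uniform in the index of the moments.\footnote{Their proofs are in a supplement
that we have not seen. Nothing from it is used here, and we neither need nor
prove the uniform expansion.} We retain two standard ingredients and prove both:
the cross-fitting bound of \citet{DML}, for one scalar moment, and Bierens'
argument that the moments characterize the null.

A second strand works in a Hilbert space, which is the shortest earlier route we
know. \citet{LC}, \citet{E26}, and \citet{SD} bound the estimation error in
Hilbert norm and then use infinite-dimensional Gaussian approximations for the
statistic and the bootstrap. They also obtain results that we do not pursue,
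such as local power and finite-sample bounds. Closest in aim is \citet{FR}, who
pass from scalar limits to the limit of a kernel statistic under an additional
tightness condition, their Condition $G_2$. Our reduction has no such condition
to verify. The reason is that we assume the scalar expansion for all continuous
functions, rather than only for those in a reproducing kernel Hilbert space. In
the present problem this larger class costs nothing.

A third strand supplies the averaging device, which is classical. Integrating a
characteristic functional against a Gaussian measure is the key step in the
Minlos--Sazonov theorem \citep{K59}, and the related continuity theorem for
random distributions likewise needs no tightness hypothesis \citep{F67}.
\citet{E24} writes ICM statistics as squared moments averaged over a Gaussian
process. We average a complex exponential instead of a square, so that the
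integrand is bounded. Our contribution is to use this device to reduce the
feasible test and its bootstrap to scalar calculations.

\textbf{Outline.} Section \ref{sec:idea} explains the idea. Section
\ref{sec:ate} states the results under unconfoundedness and the reduction behind
them. Section \ref{sec:beyond} treats the other designs, and Section
\ref{sec:end} concludes. Appendices \ref{app:red} and \ref{app:ate} contain the
whole proof of the main result. Appendix \ref{app:other} covers the extensions.

\section{Intuition and Overview of the Proof}\label{sec:idea}

Let $X_c\in\mathbb R^c$ be the covariates along which heterogeneity is assessed,
and fix a compact cube $\mathcal K$ containing their support. A \emph{test
function} is a continuous $g:\mathcal K\to\mathbb R$. We write $\E_n$ for the
sample mean and abbreviate $g(X_c)$ to $g$. Every statistic below has the form
\begin{equation}\label{eq:S}
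S_n=\int|L_n(\phi_t)|^2\,d\rho(t),\qquad
L_n(g)=\sqrt n\,\E_n\{Ag\},\qquad \phi_t(x)=\varphi(t^\top x),
\end{equation}
where $A_1,\dots,A_n$ are real estimated residuals and $\rho$ is a probability
measure. Linear maps of $g$ are extended to complex functions by linearity.

Now draw a test function $\Gamma$ at random, independently of the data, as a
centered Gaussian process with covariance
$\operatorname{Re}\int\phi_t(x)\overline{\phi_t(y)}\,d\rho(t)$. Given the data,
$L_n(\Gamma)$ is exactly $\mathcal N(0,S_n)$. With $\E_\Gamma$ denoting
integration over $\Gamma$ alone and $\ii$ the imaginary unit, it follows that
\begin{equation}\label{eq:key}
e^{-sS_n/2}=\E_\Gamma\, e^{\ii L_n(\sqrt s\,\Gamma)},\qquad s\ge0.
\end{equation}
Suppose that $L_n(g)\overset d\to\mathcal N(0,\sigma^2(g))$ for each fixed $g$.
This applies to each realization of $\Gamma$, and the integrand in
\eqref{eq:key} has modulus one. Hence
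\[
\E e^{-sS_n/2}\to\E_\Gamma\, e^{-s\sigma^2(\Gamma)/2},
\qquad\text{that is,}\qquad S_n\overset d\to\sigma^2(\Gamma).
\]
The limit of the omnibus statistic is thus the asymptotic variance of a single
moment, evaluated at a random test function. The same calculation, made
conditionally on the data, handles the bootstrap.

\section{The Test under Unconfoundedness}\label{sec:ate}

\subsection{The Null Hypothesis and the Score}

We observe $\zeta=(Y,D,X)$, where $D$ is a binary treatment, $Y=Y(D)$ is the
realized potential outcome, and $X_c$ is a subvector of $X$. The null
$\mathcal H_0$ is that $\E\{Y(1)-Y(0)\mid X_c\}$ is almost surely constant, and
$\mathcal H_1$ is its complement.

\begin{assumption}\label{as:id}
$(Y(1),Y(0))\perp\!\!\!\perp D\mid X$, and $m^D(X):=\E\{D\mid X\}$ lies in
$(\epsilon,1-\epsilon)$ for some $\epsilon>0$.
\end{assumption}

All scores in this paper are built from one block. For an outcome $O$ and an
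indicator $I$, let $p(X)=\E\{I\mid X\}$, $\mu(X)=\E\{O\mid I=1,X\}$, and
\[
Q[O,I]:=\mu(X)+\frac{I\,[O-\mu(X)]}{p(X)},
\qquad\text{so that}\qquad \E\{Q[O,I]\mid X\}=\mu(X).
\]
Put $V=Q[Y,D]-Q[Y,1-D]$, $\delta_0=\E V$, and $U=V-\delta_0$. By Assumption
\ref{as:id}, $\E\{V\mid X\}=\E\{Y(1)-Y(0)\mid X\}$. Therefore
\begin{equation}\label{eq:null}
\mathcal H_0\iff\E\{U\mid X_c\}=0\ \text{ almost surely}.
\end{equation}

\subsection{The Test Statistic}

Split the sample, independently of the data, into a fixed number of folds. Define
$\wh Q_i$, and hence $\wh V_i$, by replacing $\mu$ and $p$ with estimators
trained outside the fold of observation $i$. The statistic of LSV is
\eqref{eq:S} with $A_i=\wh V_i-\wh\delta$ and $\wh\delta=\E_n\wh V$.

\begin{assumption}\label{as:reg}
(i) The sample is iid, and $X_c$ and the outcome in each block are bounded.
(ii) The support $\mathcal T$ of $\rho$ is compact and contains a neighborhood
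of the origin.
(iii) $\varphi:\mathbb R\to\mathbb C$ is analytic, with $\varphi^{(l)}(0)\ne0$
for all $l\ge1$.
\end{assumption}

\begin{assumption}\label{as:ml}
For each block and each fold,
$\|\wh\mu-\mu\|_{L^2(P)}+\|\wh p-p\|_{L^2(P)}=o_P(n^{-1/4})$, and, for some
$\epsilon>0$, $\inf_x\wh p(x)>\epsilon$ with probability tending to one. The
infimum is over the support of $X$.
\end{assumption}

Here $\wh p$ is $\wh m^D$ in the first block and $1-\wh m^D$ in the second. These
are the conditions of LSV, except that we need neither convexity of $\mathcal T$
nor a uniform bound on $\wh\mu$.\footnote{We read their requirement that $\rho$
be supported on $\mathcal T$ as saying that $\mathcal T$ is its support.
Consistency needs some such reading, since a point mass at the origin gives
$S_n=0$.}

Given functions $f_t(\zeta)$, let $\mathbb G(f_t)$ be the centered Gaussian
process with covariances $\E\{f_{t_1}f_{t_2}\}$. In the complex case, this
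prescription is applied jointly to the real and imaginary parts.

\begin{tcolorbox}
\begin{proposition}\label{prop:limit}
Let Assumptions \ref{as:id}--\ref{as:ml} hold, and let
$f_t=U[\phi_t(X_c)-\E\phi_t(X_c)]$.

(a) Under $\mathcal H_0$, $\mathbb G(f_t)$ has a version that is tight in
$\ell^\infty(\mathcal T)$, and
\[
S_n\overset d\to S:=\int|\mathbb G(f_t)|^2\,d\rho(t).
\]

(b) Under $\mathcal H_1$, $S_n\overset P\to\infty$.
\end{proposition}
\end{tcolorbox}

\subsection{The Bootstrap Test}

Let $\xi_i$ be iid weights with mean one and variance one, independent of the
data. Define $L_n^*$ and $S_n^*$ by \eqref{eq:S}, with $A_i$ replaced by
\[
A_i^*=\xi_i(\wh V_i-\wh\delta^*)-(\wh V_i-\wt\delta^*),\qquad
\wh\delta^*=\E_n\{\xi\wh V\},\qquad \wt\delta^*=\wh\delta\,\E_n\xi.
\]
Write $\Pr^*$ and $\E^*$ for integration over the weights alone. For
$\alpha\in(0,1)$, the critical value is
$\wh q_{1-\alpha}=\inf\{q:\Pr^*(S_n^*\le q)\ge1-\alpha\}$.

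\begin{tcolorbox}
\begin{proposition}\label{prop:boot}
Let Assumptions \ref{as:id}--\ref{as:ml} hold.

(a) Under $\mathcal H_0$, $\Pr(S_n>\wh q_{1-\alpha})\to\alpha$, provided that
\begin{equation}\label{eq:nd}
\int\E|f_t|^2\,d\rho(t)>0.
\end{equation}

(b) Under $\mathcal H_1$, $\Pr(S_n>\wh q_{1-\alpha})\to1$.
\end{proposition}
\end{tcolorbox}

LSV do not state condition \eqref{eq:nd}, but it excludes only trivial cases in
which Part (a) is false. Indeed, suppose it fails. Then either $U=0$ almost
surely, or some point $x$ satisfies $\phi_t(x)=\E\phi_t(X_c)$ for all
$t\in\mathcal T$. In the latter case, the first two derivatives at $t=0$ show
that $X_c=x$ almost surely. In both cases, using the true nuisance functions as
estimators gives $S_n=0$, and the test never rejects. The analogous condition
appears in \citet[Theorem 3]{E26}.

\subsection{Reduction to a Single Moment}

Put $\omega_i=\xi_i-1$. Throughout, $o_P$ and $O_P$ refer to the joint law of the
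data and the weights. All we need to know about the residuals is that, for each
fixed test function $g$,
\begin{equation}\label{eq:exp}
L_n(g)=\sqrt n\,\E_n\psi_g+o_P(1),\qquad
L_n^*(g)=\sqrt n\,\E_n\{\omega\psi_g\}+o_P(1).
\end{equation}

\begin{tcolorbox}
\begin{proposition}\label{prop:red}
Let the sample be iid, let $X_c$ be bounded, and let Assumption
\ref{as:reg}(ii)--(iii) hold. Let $A_i$ be any real functions of the data, and
$A_i^*$ any real functions of the data and weights. Suppose that \eqref{eq:exp}
holds for each test function $g$, with
\begin{equation}\label{eq:psi}
\psi_g=Ug+b^\top\E\{ag\},
\end{equation}
where the scalar $U$ and the vectors $a,b$ are bounded real functions of $\zeta$,
$\E U=0$, and $\E b=0$. Then all conclusions of Propositions \ref{prop:limit} and
\ref{prop:boot} hold, with $f_t=\psi_{\phi_t}$ and with $\mathcal H_0$ defined by
\eqref{eq:null}.
\end{proposition}
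\end{tcolorbox}

The second term in \eqref{eq:psi} accounts for estimated constants such as
$\delta_0$. Appendix \ref{app:red} proves Proposition \ref{prop:red}. Appendix
\ref{app:ate} verifies \eqref{eq:exp} with $\psi_g=U(g-\E g)$, which is the case
$a=1$, $b=-U$. Together they prove Propositions \ref{prop:limit} and
\ref{prop:boot}.

\section{Designs beyond Unconfoundedness}\label{sec:beyond}

Each remaining design has an individual effect $\tau$ and a target group with
indicator $B$, where $\E\{B\mid X_c\}>0$. The null is that
$\E\{\tau\mid B=1,X_c\}$ is constant. We first record scores $V$ and $R$ with
\begin{equation}\label{eq:ident}
\E\{V\mid X\}=\E\{\tau B\mid X\},\qquad \E\{R\mid X\}=\E\{B\mid X\}.
\end{equation}
Then \eqref{eq:null} holds with $\delta_0=\E V/\E R$ and $U=V-\delta_0R$.

\subsection{Difference-in-Differences}

Let $G$ indicate the group treated in period $1$, so that $Y_0=Y_0(0)$ and
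$Y_1=Y_1(G)$. Take $B=R=G$ and $\tau=Y_1(1)-Y_1(0)$. Assume that
$\E\{G\mid X\}<1-\epsilon$ and that $\E\{Y_1(0)-Y_0(0)\mid G,X\}$ does not depend
on $G$. With panel data, the score is $V=O-Q[O,1-G]$ with $O=Y_1-Y_0$. Its
conditional mean is $\E\{O\mid X\}-\E\{O\mid G=0,X\}=\E\{\tau G\mid X\}$, as
required.

With repeated cross sections, we use the sampling scheme of \citet{A05}, on which
LSV rely. The period $T\in\{0,1\}$ has mean $\lambda\in(0,1)$, and given $T=j$
the observation $(Y,G,X)$ has the population law of $(Y_j,G,X)$. The score is
$V=V(\lambda)$, where
\[
V(\ell)=\frac{YT-Q[YT,1-G]}{\ell(1-\ell)}-\frac{Y-Q[Y,1-G]}{1-\ell}.
\]
At $\ell=\lambda$ this is the panel score for
$O=Y(T-\lambda)/[\lambda(1-\lambda)]$. Since
$\E\{O\mid G,X\}=\E\{Y_1-Y_0\mid G,X\}$, \eqref{eq:ident} holds again.

\subsection{Instrumental Variables}

Let $Z$ be a binary instrument, with $D=D(Z)$ and $D(1)\ge D(0)$. Assume that $Z$
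is independent of $(Y(1),Y(0),D(1),D(0))$ given $X$, and that
$\epsilon<\E\{Z\mid X\}<1-\epsilon$. Take $B=D(1)-D(0)$, $\tau=Y(1)-Y(0)$, and
\[
V=Q[Y,Z]-Q[Y,1-Z],\qquad R=Q[D,Z]-Q[D,1-Z].
\]
Then \eqref{eq:ident} follows from $Y(D(1))-Y(D(0))=\tau B$.

\subsection{A Common Result}

In the panel and LATE designs, let $V(\ell)=V$ and ignore all terms in $T$ and
$\lambda$. In the DiD designs, let $\wh R=G$. The three procedures of LSV then use
\[
A_i=\wh V_i(\wh\lambda)-\wh\delta\wh R_i,\qquad
A_i^*=\xi_i[\wh V_i(\wh\lambda^*)-\wh\delta^*\wh R_i]
-[\wh V_i(\wt\lambda^*)-\wt\delta^*\wh R_i],
\]
where $\wh\lambda=\E_nT$, $\wh\lambda^*=\E_n\{\xi T\}$,
$\wt\lambda^*=\wh\lambda\,\E_n\xi$, and
\[
\wh\delta=\frac{\E_n\wh V(\wh\lambda)}{\E_n\wh R},\qquad
\wh\delta^*=\frac{\E_n\{\xi\wh V(\wh\lambda^*)\}}{\E_n\{\xi\wh R\}},\qquad
\wt\delta^*=\frac{\E_n\wh V(\wt\lambda^*)}{\E_n\wh R}.
\]
A residual is set to zero if one of its denominators vanishes, an event whose
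probability tends to zero. With $\kappa=\E\{Rg\}/\E R$, define
\begin{equation}\label{eq:psi2}
\psi_g=U(g-\kappa)+(T-\lambda)\,\E\{V'(\lambda)(g-\kappa)\}.
\end{equation}

\begin{tcolorbox}
\begin{proposition}\label{prop:other}
In each of these three designs, let Assumptions \ref{as:reg} and \ref{as:ml}
hold. Then the conclusions of Propositions \ref{prop:limit} and \ref{prop:boot}
hold with $f_t=\psi_{\phi_t}$, the size statement again being subject to
\eqref{eq:nd}.
\end{proposition}
\end{tcolorbox}

This gives Propositions 4.1--4.6 of LSV, whose expressions for $f_t$ reduce to
\eqref{eq:psi2} on substituting $U=V-\delta_0R$ and $\E V=\delta_0\E R$. Since
\eqref{eq:psi2} has the form \eqref{eq:psi} with $b=(-U,T-\lambda)^\top$, only
\eqref{eq:exp} remains to be checked. Appendix \ref{app:other} does so.

\section{Conclusions}\label{sec:end}

The large-sample properties of the LSV test follow from the behavior of one
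cross-fitted moment at a time. Averaging over a Gaussian test function turns the
two scalar expansions in \eqref{eq:exp} into the null distribution and the
validity of the bootstrap. To carry the test to another design, it suffices to
verify those expansions.

\appendix

\section{Proof of Proposition \ref{prop:red}}\label{app:red}

Write $\sigma^2(g)=\E\psi_g^2$, and let $C$ be a generic constant. By
\eqref{eq:psi}, $\psi_g$ is bounded, $\E\psi_g=\E\{Ug\}$, and
$\sigma^2(g)\le C\E g^2$. We use the Gaussian case of Kolmogorov's continuity
criterion \citep[Theorem 3.23]{Kal}: a centered Gaussian process $W$ on a cube in
$\mathbb R^c$ with $\E|W_x-W_y|^2\le C|x-y|^2$ has a continuous version.

\medskip\noindent\textbf{Step 1: The random test function and the law of $S$.}
Regard the complex space $L^2(\rho)$ as a real Hilbert space, with
$\langle u,v\rangle=\operatorname{Re}\int u\bar v\,d\rho$. Let $\Phi(x)$, $f$,
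and $\mathbb G$ denote $\phi_t(x)$, $f_t$, and $\mathbb G(f_t)$ as functions of
$t$. The positive operator $h\mapsto\E\{\langle f,h\rangle f\}$ has finite trace,
so there is an orthonormal basis $(h_k)$ with
\[
\E\{\langle f,h_k\rangle\langle f,h_l\rangle\}=\nu_k1\{k=l\},
\qquad \textstyle\sum_k\nu_k=\E\|f\|^2<\infty.
\]
Take iid standard normal $\eta_k$, independent of the data and weights, and set
\[
g_k(x)=\langle\Phi(x),h_k\rangle,\qquad
\Gamma(x)=\textstyle\sum_k\eta_kg_k(x).
\]
By Parseval's identity,
$\sum_iv_i\Gamma(x_i)\sim\mathcal N(0,\|\sum_iv_i\Phi(x_i)\|^2)$ for any real
$v_i$ and points $x_i$. This proves \eqref{eq:key}, and also its analogue for
$S_n^*$ and $L_n^*$.

Since $\varphi(t^\top x)$ is Lipschitz on bounded sets, the continuity criterion
applies to $\Gamma$ on $\mathcal K$ and to $\mathbb G$ on a cube containing
$\mathcal T$. We take continuous versions. Each path of $\Gamma$ is then a test
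function. Also, $\mathbb G$ lies in the separable Banach space of continuous
functions on $\mathcal T$, so it is tight in $\ell^\infty(\mathcal T)$.

By Fubini's theorem, $\psi_{g_k}=\langle f,h_k\rangle$. The $m$th partial sum
$\Gamma_m$ of $\Gamma$ therefore has
$\sigma^2(\Gamma_m)=\sum_{k\le m}\nu_k\eta_k^2$. Moreover, $\sigma$ is a seminorm
and $\E_\Gamma\sigma^2(\Gamma-\Gamma_m)\le C\sum_{k>m}\E g_k^2\to0$. On the other
hand, the $\langle\mathbb G,h_k\rangle$ are jointly Gaussian with the same second
moments as the $\langle f,h_k\rangle$, so they are independent
$\mathcal N(0,\nu_k)$. Thus
\begin{equation}\label{eq:law}
\sigma^2(\Gamma)=\textstyle\sum_k\nu_k\eta_k^2\overset d=\|\mathbb G\|^2=S.
\end{equation}
Under \eqref{eq:nd}, one of these independent summands has a density, so the
distribution function $F$ of $S$ is continuous.

\medskip\noindent\textbf{Step 2: One test function.}
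Fix $g$. Under $\mathcal H_0$ we have $\E\psi_g=0$, so \eqref{eq:exp} and the
central limit theorem give
\begin{equation}\label{eq:cf}
\E e^{\ii L_n(g)}\to e^{-\sigma^2(g)/2}.
\end{equation}
The characteristic function $\chi$ of $\omega$ satisfies
$\log\chi(u)=-u^2/2+o(u^2)$ as $u\to0$. Since $\psi_g$ is bounded,
\[
\E^*e^{\ii\sqrt n\E_n\{\omega\psi_g\}}
=\prod_{i=1}^n\chi\big(\psi_g(\zeta_i)/\sqrt n\big)
=e^{-\E_n\psi_g^2/2+o(1)}\overset P\to e^{-\sigma^2(g)/2}.
\]
The remainder $r_n=o_P(1)$ in \eqref{eq:exp} changes the left side by at most
$\E^*\min(2,|r_n|)$, whose mean tends to zero. Hence, under either hypothesis,
\begin{equation}\label{eq:cfb}
\E\big|\E^*e^{\ii L_n^*(g)}-e^{-\sigma^2(g)/2}\big|\to0.
\end{equation}

\medskip\noindent\textbf{Step 3: Averaging.}
Apply \eqref{eq:cf} and \eqref{eq:cfb} to each path $g=\sqrt s\,\Gamma$ and
integrate over $\Gamma$. By \eqref{eq:key}, \eqref{eq:law}, Fubini's theorem, and
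bounded convergence,
\[
\E e^{-sS_n/2}\to\E e^{-sS/2}\ \text{ under }\mathcal H_0,\qquad
\E^*e^{-sS_n^*/2}\overset P\to\E e^{-sS/2}\ \text{ under either hypothesis}.
\]
For $s=1,2,\dots$, these are the moments of the $[0,1]$-valued variables
$e^{-S_n/2}$ and $e^{-S_n^*/2}$. By the Weierstrass theorem, both limits extend
from powers to all continuous functions on $[0,1]$. So $S_n\overset d\to S$ under
$\mathcal H_0$. Likewise, bounding an indicator above and below by continuous
functions gives, under either hypothesis,
\begin{equation}\label{eq:cdf}
{\Pr}^*(S_n^*\le q)\overset P\to F(q)
\quad\text{at every continuity point $q$ of $F$}.
\end{equation}

\medskip\noindent\textbf{Step 4: Size.}
Assume $\mathcal H_0$ and \eqref{eq:nd}. For small $\gamma>0$, choose $q_\pm$
with $F(q_\pm)=1-\alpha\pm\gamma$. By \eqref{eq:cdf},
$q_-\le\wh q_{1-\alpha}\le q_+$ with probability tending to one. Every limit
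point of $\Pr(S_n>\wh q_{1-\alpha})$ thus lies in
$[\alpha-\gamma,\alpha+\gamma]$, and $\gamma$ is arbitrary.

\medskip\noindent\textbf{Step 5: Power.}
Suppose that $\E\{Ug_k\}=0$ for all $k$. These numbers are the coordinates of the
continuous function $t\mapsto\E\{U\varphi(t^\top X_c)\}$, which therefore
vanishes on $\mathcal T$. Differentiating at $t=0$ gives
$\varphi^{(|\beta|)}(0)\E\{UX_c^\beta\}=0$ for every multi-index $\beta$. As
$\E U=0$, $U$ is orthogonal to all polynomials in $X_c$, and hence to all
continuous functions of $X_c$. This implies $\mathcal H_0$.

Under $\mathcal H_1$, therefore, $\E\psi_{g_k}=\E\{Ug_k\}\ne0$ for some $k$. By
Parseval's identity, \eqref{eq:exp}, and the law of large numbers,
\[
S_n=\textstyle\sum_lL_n(g_l)^2\ge L_n(g_k)^2\overset P\to\infty.
\]
Finally, \eqref{eq:cdf} at a continuity point with $F(q)>1-\alpha$ shows that
$\wh q_{1-\alpha}=O_P(1)$. The rejection probability thus tends to one. \qed

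\section{Derivation of Equation \eqref{eq:exp} under Unconfoundedness}
\label{app:ate}

\textbf{Cross-fitting.} We first show that, for each block $Q=Q[O,I]$ and each
test function $g$,
\begin{equation}\label{eq:dml}
\sqrt n\,\E_n\{(\wh Q-Q)g\}=o_P(1),\qquad
\sqrt n\,\E_n\{\omega(\wh Q-Q)g\}=o_P(1).
\end{equation}
Fix a fold and condition on the partition and on the estimators used for that
fold. The observations in the fold remain iid. We have
\[
\wh Q-Q=(\wh\mu-\mu)\Big(1-\frac I{\wh p}\Big)
+I(O-\mu)\Big(\frac1{\wh p}-\frac1p\Big),\qquad
\E\{\wh Q-Q\mid X\}=\frac{(\wh\mu-\mu)(\wh p-p)}{\wh p}.
\]
Let $r=\|\wh\mu-\mu\|_{L^2(P)}+\|\wh p-p\|_{L^2(P)}$. On the event
$\inf\wh p>\epsilon$, each summand in \eqref{eq:dml} has second moment at most
$Cr^2$ and mean at most $Cr^2$ in absolute value. The fold's contribution to
either expression thus has conditional second moment at most
$C(r^2+nr^4)=o_P(1)$. Applying Chebyshev's inequality conditionally and summing
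over the folds proves \eqref{eq:dml}.

\medskip\noindent\textbf{The two expansions.} Put $\bar g=\E_ng$. Since
$\wh\delta^*-\wt\delta^*=\E_n\{\omega(\wh V-\wh\delta)\}$, we can write
$A_i^*=\omega_i(\wh V_i-\wh\delta^*)-\E_n\{\omega(\wh V-\wh\delta)\}$. Hence,
exactly,
\[
L_n(g)=\sqrt n\,\E_n\{(\wh V-\delta_0)(g-\bar g)\},\qquad
L_n^*(g)=\sqrt n\,\E_n\big\{\omega[(\wh V-\wh\delta^*)g
-(\wh V-\wh\delta)\bar g]\big\}.
\]
By \eqref{eq:dml} for the test functions $g$ and $1$, replacing $\wh V$ by $V$
costs $o_P(1)$. By \eqref{eq:dml} and the law of large numbers,
$(\bar g,\wh\delta,\wh\delta^*)\overset P\to(\E g,\delta_0,\delta_0)$. Replacing
these three scalars by their limits also costs $o_P(1)$, because they multiply
normalized sums of the centered iid variables $U$, $\omega$, $\omega g$, and
$\omega V$, and these sums are $O_P(1)$. What remains is \eqref{eq:exp} with
$\psi_g=U(g-\E g)$. The argument is valid under either hypothesis. \qed

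\section{Derivation of Equation \eqref{eq:exp} in the Other Designs}
\label{app:other}

The proof of \eqref{eq:dml} applies to every block in Section \ref{sec:beyond}.
Put $\wh\kappa=\E_n\{\wh Rg\}/\E_n\wh R$ and
$J_n(\ell)=\E_n\{\wh V(\ell)(g-\wh\kappa)\}$. The identities $\E_nA=\E_nA^*=0$
and $\E_n\{\wh R(g-\wh\kappa)\}=0$ give
\begin{align*}
L_n(g)&=\sqrt n\,\E_n\{[\wh V(\lambda)-\delta_0\wh R](g-\wh\kappa)\}
+\sqrt n\,[J_n(\wh\lambda)-J_n(\lambda)],\\
L_n^*(g)&=\sqrt n\,\E_n\{\omega[\wh V(\wh\lambda^*)-\wh\delta^*\wh R]
(g-\wh\kappa)\}
+\sqrt n\,[J_n(\wh\lambda^*)-J_n(\wt\lambda^*)].
\end{align*}
By \eqref{eq:dml} and the law of large numbers, $\wh\kappa\overset P\to\kappa$,
$\wh\delta^*\overset P\to\delta_0$, and all three estimators of $\lambda$ are
consistent. The replacements made in Appendix \ref{app:ate} turn the two leading
terms into $\sqrt n\,\E_n\{U(g-\kappa)\}$ and
$\sqrt n\,\E_n\{\omega U(g-\kappa)\}$, up to $o_P(1)$. This settles the panel and
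LATE designs, where $J_n$ is constant.

For repeated cross sections, $J_n(\ell)$ is a linear combination of
$1/[\ell(1-\ell)]$ and $1/(1-\ell)$, with coefficients that converge in
probability to their population values. By the mean value theorem, each increment
of $J_n$ above equals $\E\{V'(\lambda)(g-\kappa)\}+o_P(1)$ times the increment of
its argument. Those increments are
\[
\wh\lambda-\lambda=\E_n\{T-\lambda\},\qquad
\wh\lambda^*-\wt\lambda^*=\E_n\{\omega(T-\wh\lambda)\}
=\E_n\{\omega(T-\lambda)\}+o_P(n^{-1/2}).
\]
This yields \eqref{eq:exp} with $\psi_g$ as in \eqref{eq:psi2}, and completes the
proof of Proposition \ref{prop:other}. \qed

\end{document}
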